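\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks
\theoremstyle{definition}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\artanh}{artanh}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}

\title{Fr\'echet Covariance Without Unique Means: Consistency and Optimal Rates for Random Objects in Multiple Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this manuscript we study the Fr\'echet covariance of Fout \& Fosdick, who proved that its sample version is consistent in bounded metric spaces when the Fr\'echet means are unique and well separated.
Assuming only second moments, we give a necessary and sufficient condition for consistency under every choice of approximate sample means.
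The condition holds for all such distributions when the $q$th power of each metric is convex for some $q<2$, as in every normed space.
If the spaces are also bounded and have topological dimension at most $k$, the error is at most of order $(2-q)^{-1}\sqrt{k/n}$, with explicit constants and sub-Gaussian tails.
This requires no existence or uniqueness of means, growth condition, or entropy bound.
Lastly, we show that the rate is minimax optimal over this class of spaces in $n$, $k$ and $q$ simultaneously, that consistency can fail at $q=2$, and that the bounds yield a MANOVA test which is valid at every sample size.
\end{abstract}

\section{Introduction}

A single subject often contributes several non-Euclidean measurements to a study, such as a network, a probability distribution, and a vector of node covariates.
Each measurement is a random object in its own metric space, where location and spread are described by the Fr\'echet mean and variance~\cite{frechet,petersen,dubey}.
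To describe dependence between the measurements, Fout \& Fosdick~\cite{fout} introduced the Fr\'echet covariance, the expected product of the distances from two objects to their respective means.
They proved that its sample version is consistent and used it to build MANOVA tests, leaving its rate of convergence and limiting distribution open.

Their proof passes through the convergence of the sample Fr\'echet mean, so it inherits the weaknesses of that estimator.
These are serious for many natural metrics.
If networks are compared in the entrywise $\ell^1$ or the spectral norm, distributions in total variation, or phylogenetic trees in the tropical metric, then means need not be unique~\cite{ferry,talbut}.
Even in a normed plane, a unique mean may be impossible to estimate at any uniform rate.

The purpose of this manuscript is to show that the covariance does not share these weaknesses.
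It depends on a mean only through the distances from the observations to that mean, and under a mild convexity condition these distances are stable even when the mean is not.
Their sampling error is controlled by the topological dimension of the space, however large its covering numbers may be.

We first review earlier work, then define the Fr\'echet covariance without reference to a mean and determine exactly when its sample version is consistent (Theorem~\ref{thm:consistency}).
Next we bound the effect of estimating the mean on the Fr\'echet variance by a $\chi^2$ variable, moment by moment and at every sample size (Theorem~\ref{thm:chisq}).
This leads to our main result, a distribution-free rate for the sample Fr\'echet covariance (Theorem~\ref{thm:rate}) which no estimator can improve by more than a universal constant in the worst case (Theorem~\ref{thm:lower}).
We close with a test for group differences and three scenarios which mark the limits of the theory.

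\section{Fr\'echet Covariance in Bounded Metric Spaces}

We start from the results of Fout \& Fosdick~\cite{fout}, keeping most of their notation.
Let $\Omega_1,\ldots,\Omega_S$ be metric spaces, which we take to be separable throughout, and write $d$ for each of their metrics.
Let $(X_1,\ldots,X_S)$ have law $P$ with marginals $P_s$, and let $(X_{1i},\ldots,X_{Si})$, $i\in\{1,\ldots,n\}$, be independent copies.
A population Fr\'echet mean $\mu_s$ minimizes $E[d^2(X_s,\omega)]$ over $\omega\in\Omega_s$, and a sample mean $\hat\mu_s$ minimizes the corresponding sample average.
The population and sample (non-centered) Fr\'echet covariances are
\begin{align}
    \sigma_{ss'} &= E[d(X_s,\mu_s)\,d(X_{s'},\mu_{s'})], \label{eq:cov}\\
    \widehat\sigma_{ss'} &= \frac1n\sum_{i=1}^n d(X_{si},\hat\mu_s)\,d(X_{s'i},\hat\mu_{s'}). \label{eq:cov_samp}
\end{align}
They form matrices $\Sigma$ and $\widehat\Sigma$, whose diagonal entries are the Fr\'echet variances.
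Theorem~1 of~\cite{fout} states that $\widehat\sigma_{ss'}\to\sigma_{ss'}$ in probability if the two spaces are bounded and each satisfies the following assumption.
\begin{enumerate}
    \item[A.1] The means $\mu_s$ and $\hat\mu_s$ exist and are unique, and $\mu_s$ is \emph{well separated}: for every $\epsilon>0$, we have $\inf_{d(\omega,\mu_s)>\epsilon}E[d^2(X_s,\omega)]>E[d^2(X_s,\mu_s)]$.
\end{enumerate}
The argument rests on the triangle inequality.
If $\Omega_s$ has diameter at most $D_s$, then
\begin{equation}
    \Big|\widehat\sigma_{ss'}-\frac1n\sum_{i=1}^n d(X_{si},\mu_s)d(X_{s'i},\mu_{s'})\Big|
    \le D_{s'}\,d(\hat\mu_s,\mu_s)+D_s\,d(\hat\mu_{s'},\mu_{s'}). \label{eq:triangle}
\end{equation}

The strongest statements about \eqref{eq:cov_samp} that we know how to draw from the literature come from inserting a result on means into \eqref{eq:triangle}.
Strong laws for means are available in wide generality~\cite{schotz_slln,evans,jaffe}.
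Rates are known under a growth condition on the Fr\'echet function combined with an entropy bound~\cite{ahidar,schotz_quad}, and under a lower curvature bound with extendible geodesics~\cite{legouic}.
The rate $n^{-1/2}$ holds without entropy bounds in Hadamard spaces~\cite{escande,brunel}.
Sch\"otz~\cite{schotz_weighted} and Boukhateb, Brunel \& Stromme~\cite{boukhateb} recently extended it to CAT(1) balls of any radius below $\pi/2$, and \cite{schotz_weighted} also treats power means in Hadamard spaces.
Limit theory has been developed as well for different, tangent space notions of covariance on manifolds~\cite{abuqrais,soto}.
Any rate obtained from \eqref{eq:triangle} requires a rate for the mean, and Scenario~1 below shows that this route gives no uniform rate even for the square with the maximum metric.

\section{Fr\'echet Covariance Without a Fr\'echet Mean}

Consider one space $\Omega$ with a base point $o$.
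For a measure $Q$ we write $Qh=\int h\,dQ$ and $\|h\|_Q^2=Qh^2$.
All measures below are finite and nonzero and have a finite second moment, meaning that $Qd^2(\cdot,o)<\infty$.
The Fr\'echet variance
\begin{equation}
    V(Q)=\inf_{\omega\in\Omega}Qd^2(\cdot,\omega)
\end{equation}
is defined whether or not the infimum is attained.
To obtain a minimizer, we identify $\omega$ with the function $d(\cdot,\omega)$ and take limits, as in Gromov's construction of horofunctions (see~\cite[Chapter II.8]{bridson}).
Let $\cH$ be the set of real valued pointwise limits of sequences $d(\cdot,\omega_m)$.
We call its elements \emph{distance functions}.
They are nonnegative, $1$-Lipschitz, and bounded by the diameter of $\Omega$.

\begin{lemma}\label{lem:compact}
    The set $\cH_R=\{h\in\cH:h(o)\le R\}$ is compact and metrizable under pointwise convergence.
    A convergent sequence in $\cH$ also converges in $L^2(Q)$, and $V(Q)=\min_{h\in\cH}Qh^2$.
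\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:compact}]
    For $1$-Lipschitz functions, pointwise convergence is equivalent to convergence on a countable dense set, so it is metrizable and $\cH$ is closed.
    Elements of $\cH_R$ lie between $0$ and $R+d(\cdot,o)$.
    A diagonal argument therefore gives compactness, and dominated convergence gives convergence in $L^2(Q)$.
    It follows that $V(Q)=\inf_{\cH}Qh^2$.
    Normalizing $Q$ to be a probability measure, the inequality $h(o)\le h(x)+d(x,o)$ gives
    \begin{equation}
        h(o)\le\|h\|_Q+\|d(\cdot,o)\|_Q. \label{eq:base}
    \end{equation}
    Hence a minimizing sequence stays in some $\cH_R$, and the infimum is attained.
\end{proof}

Let $\cM(Q)$ be the set of minimizers in Lemma~\ref{lem:compact}, which contains $d(\cdot,\mu)$ for every Fr\'echet mean $\mu$ of $Q$.
Returning to $S$ spaces, define the set of candidate covariance matrices
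\begin{equation}
    \cC(P)=\Big\{\big(E[f_s(X_s)f_{s'}(X_{s'})]\big)_{s,s'}\;:\;f_s\in\cM(P_s)\text{ for each }s\Big\}.
\end{equation}
When $\cC(P)$ has a single element, we denote it by $\Sigma=(\sigma_{ss'})$.
It then agrees with \eqref{eq:cov} for every choice of population means, if any exist.

On the sample side we keep the estimator \eqref{eq:cov_samp}, but allow $\hat\mu_s$ to be any measurable function of the sample with values in $\Omega_s$.
Writing $P_{sn}$ for the empirical measure of $X_{s1},\ldots,X_{sn}$, its \emph{tolerance} is
\begin{equation}
    \eta_s=P_{sn}d^2(\cdot,\hat\mu_s)-V(P_{sn})\ge0.
\end{equation}
Exact sample means have tolerance zero.
Any positive bound on the tolerance can be met, for instance by the first point of a dense sequence that satisfies it.

\section{Properties of the Sample Fr\'echet Covariance}

In this section we establish consistency of $\widehat\Sigma$ and find its rate of convergence.
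In place of A.1 we use two assumptions which concern the space $\Omega_s$ alone and do not involve the distribution.

\begin{enumerate}
    \item[A.2] There are $q_s\in[1,2)$ and a continuous map $\Gamma:\Omega_s\times\Omega_s\times[0,1]\to\Omega_s$ such that, for all $x,a,b\in\Omega_s$ and $t\in[0,1]$,
    \begin{equation}
        d^{q_s}(x,\Gamma(a,b,t))\le(1-t)\,d^{q_s}(x,a)+t\,d^{q_s}(x,b). \label{eq:convex}
    \end{equation}
    We write $\kappa_s=q_s/(2-q_s)\ge1$.
    \item[A.3] The diameter of $\Omega_s$ is at most $D_s\in(0,\infty)$, and $k_s\ge1$ is an integer such that either (i) every compact subset of $\Omega_s$ has topological (covering) dimension at most $k_s$, or (ii) $\Omega_s$ is a Hadamard space and $q_s=k_s=1$.
\end{enumerate}

For $q_s=1$, inequality \eqref{eq:convex} is Takahashi's definition of a convex metric space~\cite{takahashi}.
It holds along line segments in every convex subset of a normed space.
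This covers weighted graph Laplacians and correlation matrices under any matrix norm, distributions on a countable set under total variation, and the tropical projective torus.
Assumption A.2 also holds with $q_s=1$ in every space with a conical geodesic bicombing, which includes Hadamard, Busemann and injective spaces~\cite{descombes}.
Wasserstein spaces of order $q\in[1,2)$ satisfy it with $q_s=q$, where $\Gamma$ forms mixtures.

Covering dimension is recalled in Appendix~\ref{app:facts}.
It never exceeds Hausdorff dimension, and it is at most $k$ for subsets of a $k$-dimensional normed space.
It places no restriction on covering numbers, and the spaces in A.3(i) need not be totally bounded.
In case A.3(ii) the order $n^{-1/2}$ is already known, by \eqref{eq:triangle} and~\cite{escande,brunel}.
We include that case so that the two kinds of space can be used together.

Convexity enters through the following inequality, in which we omit the subscript $s$.

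\begin{lemma}\label{lem:variance}
    Under A.2, every $f\in\cM(Q)$ and $h\in\cH$ satisfy
    \begin{equation}
        \|h-f\|_Q^2\le\kappa\,\{Qh^2-V(Q)\}. \label{eq:variance}
    \end{equation}
    In particular, all elements of $\cM(Q)$ agree $Q$-almost everywhere.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:variance}]
    Choose $a_m,b_m$ with $d(\cdot,a_m)\to f$ and $d(\cdot,b_m)\to h$.
    Since $V(Q)\le Qd^2(\cdot,\Gamma(a_m,b_m,t))$, inequality \eqref{eq:convex} and dominated convergence give
    \[
        Qf^2\le Q\big[\{(1-t)f^q+th^q\}^{2/q}\big],\qquad t\in[0,1],
    \]
    with equality at $t=0$.
    The derivative of the integrand in $t$ is bounded in absolute value by $2\max(f,h)^2$, so we may differentiate at $t=0$ to get $Qf^2\le Q(f^{2-q}h^q)$.
    By the weighted arithmetic-geometric mean inequality, $f^{2-q}h^q\le(q-1)h^2+(2-q)fh$.
    Therefore
    \[
        \kappa(Qh^2-Qf^2)-\|h-f\|_Q^2=\frac{2}{2-q}\big\{(q-1)Qh^2+(2-q)Q(fh)-Qf^2\big\}\ge0. \qedhere
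    \]
\end{proof}

That different means lie at the same distances from the data was shown for the tropical metric by Ferry et al.~\cite[Theorem 11]{ferry}; see also~\cite[Section 3]{talbut} on finite-dimensional normed spaces.
For $q=1$, inequality \eqref{eq:variance} is a form of the projection inequality used for least squares over convex classes~\cite{lee}.

\begin{theorem}[Consistency]\label{thm:consistency}
    Let $\Omega_1,\ldots,\Omega_S$ be separable metric spaces, and let each $P_s$ have a finite second moment.
    \begin{enumerate}
        \item[(a)] For every choice of the $\hat\mu_s$ whose tolerances tend to zero almost surely, the distance from $\widehat\Sigma$ to $\cC(P)$ tends to zero almost surely.
        Each element of $\cC(P)$ is the almost sure limit of $\widehat\Sigma$ for one such choice.
        Thus $\widehat\Sigma$ converges to the same matrix for all such choices if and only if $\cC(P)$ has a single element.
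        \item[(b)] The set $\cC(P)$ has a single element if, for each $s$, either $P_s$ has a well separated mean or $\Omega_s$ satisfies A.2.
    \end{enumerate}
\end{theorem}

This contains the theorem of Fout \& Fosdick for separable spaces.
To obtain a rate, fix $f_s\in\cM(P_s)$ and consider
\begin{equation}
    \Delta_s=P_{sn}f_s^2-V(P_{sn})\ge0,
\end{equation}
the amount by which the average squared distance falls when the mean is fitted to the sample.
By Lemma~\ref{lem:variance}, applied to $Q=P_{sn}$, this one number controls how far the $n$ observed distances move.

\begin{theorem}[Chi-Squared Domination]\label{thm:chisq}
    Suppose $\Omega_s$ satisfies A.2 and A.3.
    For every law $P_s$ and all integers $n,m\ge1$,
    \begin{equation}
        E\left[\left(\frac{n\Delta_s}{2\kappa_sD_s^2}\right)^m\right]\le k_s(k_s+2)\cdots(k_s+2m-2)=E\big[(\chi^2_{k_s})^m\big]. \label{eq:chisq}
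    \end{equation}
\end{theorem}

For example, the bias of the sample Fr\'echet variance $V(P_{sn})$ is at most $2\kappa_sD_s^2k_s/n$ in magnitude.
Theorem~\ref{thm:chisq} is a finite-sample form of Wilks' phenomenon.
Earlier forms rest on local empirical process bounds~\cite{boucheron}, on a smooth parametric model~\cite{spokoiny}, or on an explicit likelihood~\cite{agrawal}.
Risk bounds of order $k/n$ are also known for exp-concave losses on convex subsets of $\mathbb R^k$, under further regularity conditions~\cite{koren,puchkin}.
Here there are no coordinates and no entropy bounds to work with.
We instead attach independent exponential weights to the observations, and use Lebesgue's covering theorem to show that the fitted distances respond to the weights through a matrix of rank at most $k_s$.
An integration by parts turns this into a recursion in $n$, which we solve backwards from $n=\infty$.

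For $t\ge0$, define
\begin{equation}
    \rho_{ss'}(n,t)=\frac{3D_sD_{s'}}{\sqrt n}\Big\{\kappa_s\big(\sqrt{k_s}+\sqrt t\big)+\kappa_{s'}\big(\sqrt{k_{s'}}+\sqrt t\big)\Big\}.
\end{equation}

\begin{theorem}[Rate of Convergence]\label{thm:rate}
    Suppose each $\Omega_s$ satisfies A.2 and A.3, and $\eta_s\le D_s^2/n$.
    For every law $P$, every $n\ge1$ and $t>0$, and all $s,s'$,
    \begin{equation}
        \big\{E[(\widehat\sigma_{ss'}-\sigma_{ss'})^2]\big\}^{1/2}\le\rho_{ss'}(n,0),
        \qquad
        \Pr\big\{|\widehat\sigma_{ss'}-\sigma_{ss'}|>\rho_{ss'}(n,t)\big\}\le4e^{-t}.
    \end{equation}
\end{theorem}

The error is also trivially at most $D_sD_{s'}$.
The next result shows that these bounds have the right order in the sample size, the dimension, and the convexity exponent.

\begin{theorem}[Optimality]\label{thm:lower}
    There is a universal constant $c>0$ with the following property.
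    Let $k,n\ge1$ be integers, $q\in[1,2)$ and $\kappa=q/(2-q)$, and let $\Omega_2=[-1,1]$ with the usual metric.
    Then there are a compact space $\Omega_1$ satisfying A.2 and A.3(i) with $q_1=q$, $k_1=k$ and $D_1=2$, and a finite family $\mathcal P$ of laws on $\Omega_1\times\Omega_2$ with well separated means, such that every estimator $T$ based on $n$ observations satisfies
    \begin{equation}
        \max_{P\in\mathcal P}\;P^{n}\Big\{|T-\sigma_{12}(P)|\ge c\min\big(1,\kappa\sqrt{k/n}\big)\Big\}\ge\frac14.
    \end{equation}
\end{theorem}

The space $\Omega_1$ is a convex polytope with the metric $\|a-b\|_\infty^{1/q}$.
It depends on $k$, $n$ and $q$, and is known to the estimator.
Thus $\min(1,\kappa\sqrt{k/n})$ is the minimax rate for the least favorable space in the class, and the estimator of Fout \& Fosdick attains it without modification.
Particular spaces, such as Euclidean balls, can be easier.
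The proofs of Theorems~\ref{thm:consistency}--\ref{thm:lower} are given in the Appendix.

\section{A Test for Differences in Means and Covariance Matrices}

Suppose we observe $J$ independent groups, where group $j$ is a sample of size $n_j$ from a law with marginals $P_{js}$ and covariance matrix $\Sigma_j=(\sigma_{jss'})$.
Let $n=\sum_jn_j$ and $\gamma_j=n_j/n$.
Allowing for non-unique means, the null hypothesis of~\cite{fout} is
\begin{equation}
    \text{H}_0:\quad\text{the groups share a Fr\'echet mean in each space},\qquad\Sigma_1=\cdots=\Sigma_J.
\end{equation}
The permutation tests in~\cite{fout} are exact under the stronger hypothesis that the groups are exchangeable.
Our bounds give a test of $\text{H}_0$ itself.

Let $\widehat V_{ps}$ and $\widehat V_{js}$ be the values of $V$ at the pooled and the group $j$ empirical measures in $\Omega_s$, so that $F_s=\widehat V_{ps}-\sum_j\gamma_j\widehat V_{js}$ is the between group statistic of Dubey \& M\"uller~\cite{dubey}.
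For $\alpha\in(0,1)$, put $t=\log[\{S+2JS(S+1)\}/\alpha]$.
We reject $\text{H}_0$ if either of the following occurs:
\begin{enumerate}
    \item $nF_s>2\kappa_sD_s^2\big(\sqrt{Jk_s}+\sqrt{2t}\big)^2$ for some $s$;
    \item $|\widehat\sigma_{jss'}-\widehat\sigma_{j'ss'}|>\rho_{ss'}(n_j,t)+\rho_{ss'}(n_{j'},t)$ for some $j,j',s,s'$.
\end{enumerate}

\begin{corollary}\label{cor:test}
    Suppose the conditions of Theorem~\ref{thm:rate} hold in each group.
    Then the test has Type I error at most $\alpha$ for all group sizes.
    Its power is at least $1-\alpha$ whenever $|\sigma_{jss'}-\sigma_{j'ss'}|>2\{\rho_{ss'}(n_j,t)+\rho_{ss'}(n_{j'},t)\}$ for some $j,j',s,s'$.
\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor:test}]
    By Theorem~\ref{thm:rate}, outside an event of probability $2JS(S+1)e^{-t}$ we have $|\widehat\sigma_{jss'}-\sigma_{jss'}|\le\rho_{ss'}(n_j,t)$ for all $j$ and all $s\le s'$.
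    This proves the statement on power, and bounds the probability of the second rejection event under $\text{H}_0$.

    Under $\text{H}_0$, let $\mu_s$ be a common mean, and define $\Delta_{js}$ in group $j$ using $f_s=d(\cdot,\mu_s)$.
    Bounding the pooled infimum by its value at $\mu_s$ gives $nF_s\le\sum_jn_j\Delta_{js}$.
    By Theorem~\ref{thm:chisq} and independence, the moment generating function of $nF_s/(2\kappa_sD_s^2)$ is at most $(1-2\lambda)^{-Jk_s/2}$ for $0\le\lambda<1/2$.
    Fact F.4 of Appendix~\ref{app:facts} then bounds the probability of the first rejection event by $Se^{-t}$.
    The two bounds add up to $\alpha$.
\end{proof}

Since it is calibrated to the least favorable distribution, this test will usually be conservative.

\section{Examples}

We now give three scenarios in which the relevant quantities can be computed exactly.
In the last two, $\Omega_2=[-1,1]$ with the usual metric.

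\subsection{Scenario 1: A Mean Which Cannot Be Estimated Uniformly}

Let $\Omega_1=[-1,1]^2$ with the maximum metric, and let $0<\epsilon<1$.
Let $P^{\pm}$ put mass $(1-\epsilon)/2$ on each of $(1,0)$ and $(-1,0)$, and mass $\epsilon$ on $(0,\pm1)$.
The average squared distance from any point to $(1,0)$ and $(-1,0)$ is at least $1$, with equality at $(0,\pm1)$.
Hence $P^\pm$ has the unique mean $(0,\pm1)$, which is well separated by compactness.

The laws of the two samples are within $n\epsilon$ in total variation.
Every estimator of the mean therefore has error at least $1$, with probability at least $(1-n\epsilon)/2$, under one of the two laws.
As $\epsilon$ is arbitrary, the right side of \eqref{eq:triangle} does not tend to zero uniformly over distributions.
Nevertheless, Theorem~\ref{thm:rate} applies to this space with $\kappa_1=1$ and $k_1=2$.

\subsection{Scenario 2: Inconsistency at $q=2$}

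Let $\Omega_1=[-1,1]$ with $d(a,b)=|a-b|^{1/2}$.
This space is compact and one-dimensional, and it satisfies \eqref{eq:convex} with exponent $2$.
Its Fr\'echet means are medians.
Let $(X_1,X_2)$ equal $(1,0)$ with probability $1/2$, and each of $(-1,1)$ and $(-1,-1)$ with probability $1/4$.

For odd $n$ the unique sample mean $\hat\mu_1$ is the more frequent of the values $\pm1$, while $\hat\mu_2\to0$.
Hence $\widehat\sigma_{12}=2^{-1/2}\,\mathbf 1\{\hat\mu_1=1\}+o_p(1)$, where the indicator has mean $1/2$.
The sample covariance does not converge to any constant, so the range $q_s<2$ in A.2 cannot be enlarged.

\subsection{Scenario 3: A Limit Which Is Not Normal}

Fout \& Fosdick raise the question of whether $\widehat\sigma_{ss'}$ is asymptotically normal.
This does not follow from A.1--A.3, for the same reason that it can fail for the mean absolute deviation when there is an atom at the mean.
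Let $\Omega_1=\Omega_2$, and let $(X_1,X_2)$ be uniform on the four points $(\pm1,0)$ and $(0,\pm1)$.
All three assumptions hold, and $\Sigma=I/2$.

Splitting the sum \eqref{eq:cov_samp} according to which coordinate vanishes gives $\widehat\sigma_{12}=\{1/2+o_p(1)\}|\hat\mu_1|+\{1/2+o_p(1)\}|\hat\mu_2|$.
The $\hat\mu_s$ are arithmetic means, so $\sqrt n(\widehat\sigma_{12}-\sigma_{12})$ converges in distribution to $(|Z_1|+|Z_2|)/\sqrt8$, where $Z_1$ and $Z_2$ are independent standard normal variables.

\section{Conclusions}

By working with distances to a mean instead of the mean itself, we characterized consistency of the sample Fr\'echet covariance and showed that it is automatic in convex metric spaces.
In bounded convex spaces of finite topological dimension we found the minimax rate, with no logarithmic loss and no condition on the distribution.
A practitioner may therefore choose any norm for networks or correlation matrices and use any sample mean, and still have a root-$n$ guarantee for the covariance matrix.

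Several questions remain.
Our rate requires bounded spaces, and the constant $2$ in Theorem~\ref{thm:chisq} may not be the best possible.
Assumption A.2 does not cover all the positively curved spaces treated in~\cite{schotz_weighted,boukhateb}.
Finally, we have not described the limiting distributions of $\widehat\Sigma$, which could lead to less conservative tests.
Scenario~3 shows that such a description must allow for limits which are not normal.

\appendix

\section{Covering Dimension and Other Standard Facts}\label{app:facts}

A compact metric space has \emph{covering dimension} at most $k$ if every finite open cover has a finite open refinement in which no point belongs to more than $k+1$ sets.
A \emph{Hadamard space} is a complete CAT(0) space, and its geodesics satisfy A.2 with $q=1$~\cite{bridson}.
We use the following known results.

\begin{enumerate}
    \item[F.1] (Lebesgue's covering theorem~\cite[Chapter IV]{hurewicz}.)
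    If $[-1,1]^m$ is covered by finitely many closed sets, none of which meets two opposite faces, then some point lies in at least $m+1$ of them.
    The same holds for relatively open sets, since a finite open cover can be shrunk to a closed one.
    \item[F.2] (Sturm~\cite[Propositions 4.3 and 4.4]{sturm}.)
    A probability measure $Q$ with finite second moment on a Hadamard space has a unique Fr\'echet mean $\mu$, and $Qd^2(\cdot,\omega)-V(Q)\ge d^2(\omega,\mu)$ for all $\omega$.
    \item[F.3] (Uniform strong law~\cite[Example 19.8]{vaart}.)
    Suppose measurable functions $g_\theta$ are indexed by a compact metric space, are continuous in $\theta$ at each argument, and have an integrable envelope.
    Then their averages over an independent and identically distributed sample converge to their expectations uniformly in $\theta$, almost surely.
    \item[F.4] (Laurent \& Massart~\cite{laurent}.)
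    If $E[e^{\lambda Z}]\le(1-2\lambda)^{-k/2}$ for $0\le\lambda<1/2$, then $\Pr\{Z>(\sqrt k+\sqrt{2t})^2\}\le e^{-t}$ for $t>0$.
    Indeed, $\log E[e^{\lambda(Z-k)}]\le k\lambda^2/(1-2\lambda)$, and Markov's inequality with $\lambda=\sqrt t/(\sqrt k+2\sqrt t)$ gives $\Pr\{Z>k+2\sqrt{kt}+2t\}\le e^{-t}$.
    \item[F.5] (Hoeffding~\cite{hoeffding}.)
    If $Z$ is a sum of $m$ variables with values in $[0,1]$, either independent or drawn without replacement from a finite population, then $\Pr\{Z-EZ\ge x\}\le e^{-2x^2/m}$ for $x>0$.
\end{enumerate}

\section{Proof of Consistency (Theorem \ref{thm:consistency})}

\begin{proof}[Proof of Theorem \ref{thm:consistency}]
    (a) Let $\cH_{s,R}$ be the set $\cH_R$ for the space $\Omega_s$ with base point $o_s$.
    By Lemma~\ref{lem:compact} and F.3, almost surely, for all $s,s'$ and all positive integers $R$,
    \begin{equation}
        \sup_{h\in\cH_{s,R},\;h'\in\cH_{s',R}}\Big|\frac1n\sum_{i=1}^nh(X_{si})h'(X_{s'i})-E[h(X_s)h'(X_{s'})]\Big|\to0. \label{eq:ulln}
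    \end{equation}
    The envelope here is $\{R+d(X_s,o_s)\}\{R+d(X_{s'},o_{s'})\}$, which is integrable by the Cauchy--Schwarz inequality.
    We work on the event where \eqref{eq:ulln} holds.

    By \eqref{eq:base}, every $h\in\cM(P_{sn})$ has $h(o_s)\le2\|d(\cdot,o_s)\|_{P_{sn}}$, which is bounded in $n$.
    The sample and population minimizers therefore lie in a common $\cH_{s,R}$, and \eqref{eq:ulln} gives $V(P_{sn})\to V(P_s)$.

    Suppose $\eta_s\to0$ for every $s$, and let $\hat h_s=d(\cdot,\hat\mu_s)$.
    Again by \eqref{eq:base}, $\hat h_s(o_s)\le2\|d(\cdot,o_s)\|_{P_{sn}}+\sqrt{\eta_s}$ is bounded.
    Every subsequence thus has a further subsequence along which each $\hat h_s$ converges to a distance function $f_s$.
    Along it, \eqref{eq:ulln} and Lemma~\ref{lem:compact} give $\widehat\sigma_{ss'}\to E[f_s(X_s)f_{s'}(X_{s'})]$.
    Since $\widehat\sigma_{ss}=V(P_{sn})+\eta_s\to V(P_s)$, we have $f_s\in\cM(P_s)$.
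    The limit therefore lies in $\cC(P)$, which proves the first claim.

    Conversely, given $f_s\in\cM(P_s)$, choose nonrandom points $\omega_{sn}$ with $d(\cdot,\omega_{sn})\to f_s$, and set $\hat\mu_s=\omega_{sn}$.
    As above, $\widehat\sigma_{ss'}\to E[f_s(X_s)f_{s'}(X_{s'})]$.
    In particular $\eta_s=\widehat\sigma_{ss}-V(P_{sn})\to0$, which proves the second claim.

    (b) Under A.2, the elements of $\cM(P_s)$ agree almost surely by Lemma~\ref{lem:variance}.
    Suppose instead that $\mu_s$ is well separated, and let $f=\lim_m d(\cdot,\omega_m)\in\cM(P_s)$.
    Then $E[d^2(X_s,\omega_m)]\to V(P_s)$ by Lemma~\ref{lem:compact}, so $\omega_m\to\mu_s$ and $f=d(\cdot,\mu_s)$.
    In both cases the random variable $f_s(X_s)$ does not depend, up to null sets, on the choice of $f_s\in\cM(P_s)$.
\end{proof}

\section{Weighted Samples}

Let $\Omega$ satisfy A.2 and A.3, omit the subscript $s$, and put $\beta=\kappa D^2$.
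Fix $x_1,\ldots,x_n\in\Omega$, not necessarily distinct, and define
\begin{equation}
    \Phi(w)=\min_{h\in\cH}\sum_{i=1}^nw_ih^2(x_i),\qquad w\in[0,\infty)^n.
\end{equation}
This function is concave, Lipschitz, and positively homogeneous of degree one.
For $w\in U=(0,\infty)^n$, Lemma~\ref{lem:variance} with $Q=\sum_iw_i\delta_{x_i}$ shows that all minimizers take the same value $r_i(w)\in[0,D]$ at $x_i$.
Let $u(w)=(r_1^2(w),\ldots,r_n^2(w))$.

\begin{lemma}\label{lem:leverage}
    The map $u$ is locally Lipschitz on $U$, and $\nabla\Phi=u$ there.
    At every $w\in U$ where $u$ is differentiable, and hence almost everywhere by Rademacher's theorem,
    \begin{equation}
        -\sum_{i=1}^nw_i\,\partial_iu_i(w)\le2\beta k. \label{eq:leverage}
    \end{equation}
\end{lemma}

The left side of \eqref{eq:leverage} plays the role of the degrees of freedom of a fitted vector~\cite{stein,meyer}, and a similar trace appears in the stability argument of~\cite{koren}.
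The idea of detecting topological dimension through weighted means comes from Kleiner's barycentric simplices~\cite{kleiner}.
In our setting weighted means need not exist or be unique, so we construct a continuous approximate substitute.

\begin{proof}[Proof of Lemma \ref{lem:leverage}]
    \emph{Step 1: regularity.}
    Let $w,w'\in U$, and use primes for quantities evaluated at $w'$.
    Lemma~\ref{lem:variance} gives $\sum_iw_i(u_i'-u_i)\ge\kappa^{-1}\sum_iw_i(r_i'-r_i)^2$, and likewise with $w$ and $w'$ exchanged.
    Adding these, and using $|u_i'-u_i|\le2D|r_i'-r_i|$, we get
    \begin{equation}
        -\sum_i(w_i'-w_i)(u_i'-u_i)\ge\frac1{4\beta}\sum_i(w_i+w_i')(u_i'-u_i)^2. \label{eq:monotone}
    \end{equation}
    By the Cauchy--Schwarz inequality, $\|u'-u\|_2\le4\beta\|w'-w\|_2/\min_i(w_i+w_i')$, so $u$ is locally Lipschitz.
    The definition of $\Phi$ gives
    \[
        (w'-w)^Tu'\le\Phi(w')-\Phi(w)\le(w'-w)^Tu,
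    \]
    and hence $\nabla\Phi=u$.

    From now on fix a point $w$ at which $u$ is differentiable, and let $-A$ be the Jacobian matrix there.
    Put $\Lambda=\operatorname{diag}(w)$ and $H=\Lambda^{1/2}A\Lambda^{1/2}$, so that the left side of \eqref{eq:leverage} is the trace of $H$.
    Take $w'=w+t\Lambda^{1/2}v$ in \eqref{eq:monotone}, divide by $t^2$, and let $t\to0$.
    This gives $v^THv\ge\|Hv\|_2^2/(2\beta)$ for every $v\in\mathbb R^n$, so the operator norm of $H$ is at most $2\beta$.
    The trace of $H$ is therefore at most $2\beta m$, where $m$ is the rank of $A$.
    In Steps 2 and 3 we assume A.3(i) and show that $m\le k$.
    We may suppose $m\ge1$.

    \emph{Step 2: a continuous family of approximate means.}
    Choose linear maps $M:\mathbb R^m\to\mathbb R^n$ and $L:\mathbb R^n\to\mathbb R^m$ with $-LAM=I_m$, and let $K=[-1,1]^m$.
    By differentiability, we can fix $\tau>0$ so small that $w(z)=w+\tau Mz$ lies in $U$ and
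    \begin{equation}
        \big\|\tau^{-1}L\{u(w(z))-u(w)\}-z\big\|_\infty\le1/4\qquad\text{for all }z\in K. \label{eq:near_id}
    \end{equation}

    Let $\epsilon\in(0,1)$.
    By the definition of $\cH$, for each $z\in K$ there is a point $\omega\in\Omega$ such that $d^q(x_i,\omega)<r_i^q(w(z))+\epsilon$ for all $i$.
    By continuity of the $r_i$, the same point works throughout a neighborhood of $z$.
    Take a finite subcover of $K$, with corresponding points $\omega_1,\ldots,\omega_N$, and a continuous partition of unity $\tilde\lambda_1,\ldots,\tilde\lambda_N$ subordinate to it.
    The functions $\lambda_l=(1-\epsilon)\tilde\lambda_l+\epsilon/N$ are strictly positive, sum to one, and satisfy
    \[
        \sum_{l=1}^N\lambda_l(z)\,d^q(x_i,\omega_l)\le r_i^q(w(z))+\epsilon(1+D^q).
    \]
    Define $g_1(z)=\omega_1$ and, for $2\le l\le N$,
    \[
        g_l(z)=\Gamma\Big(g_{l-1}(z),\;\omega_l,\;\frac{\lambda_l(z)}{\lambda_1(z)+\cdots+\lambda_l(z)}\Big).
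    \]
    The map $g=g_N:K\to\Omega$ is continuous, and induction using \eqref{eq:convex} gives $d^q(x_i,g(z))\le\sum_l\lambda_l(z)d^q(x_i,\omega_l)$.
    By Lemma~\ref{lem:variance},
    \[
        \sum_iw_i(z)\big\{d(x_i,g(z))-r_i(w(z))\big\}^2
        \le\kappa\sum_iw_i(z)\Big[\big\{r_i^q(w(z))+\epsilon(1+D^q)\big\}^{2/q}-r_i^2(w(z))\Big].
    \]
    The right side tends to zero uniformly on $K$ as $\epsilon\to0$, and the weights $w_i(z)$ are bounded away from zero on $K$.
    Thus $d^2(x_i,g(z))$ can be made uniformly close to $u_i(w(z))$.

    Define the continuous map $\psi:\Omega\to\mathbb R^m$ by $\psi(\omega)=\tau^{-1}L\{(d^2(x_i,\omega))_{i\le n}-u(w)\}$.
    In view of \eqref{eq:near_id}, we can fix $\epsilon$ so small that
    \begin{equation}
        \|\psi(g(z))-z\|_\infty\le1/2\qquad\text{for all }z\in K. \label{eq:factor}
    \end{equation}

    \emph{Step 3: the rank is at most the dimension.}
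    Cover the compact set $g(K)$ by finitely many relatively open sets whose images under $\psi$ have $\|\cdot\|_\infty$-diameter less than $1$.
    By A.3(i), this cover has a finite open refinement in which no point lies in more than $k+1$ sets.
    The preimages of these sets under $g$ form an open cover of $K$, in which again no point lies in more than $k+1$ sets.
    By \eqref{eq:factor}, two points of the same preimage are at $\|\cdot\|_\infty$-distance less than $2$, so no preimage meets two opposite faces of $K$.
    Now F.1 gives $m+1\le k+1$, which proves \eqref{eq:leverage} under A.3(i).

    \emph{Step 4: Hadamard spaces.}
    Under A.3(ii) we have $\beta=D^2$ and $k=1$.
    Let $w'=w+te_i$, where $t>0$ and $e_i$ is the $i$th coordinate vector, and let $\mu$ and $\mu'$ be the means with weights $w$ and $w'$.
    Adding the two inequalities from F.2 gives
    \[
        -t(u_i'-u_i)\ge2\|w\|_1\,d^2(\mu,\mu')\ge\frac{\|w\|_1}{2D^2}(u_i'-u_i)^2.
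    \]
    Hence $-\partial_iu_i(w)\le2D^2/\|w\|_1$.
    Multiplying by $w_i$ and summing proves \eqref{eq:leverage}.
\end{proof}

\section{Proof of Chi-Squared Domination (Theorem \ref{thm:chisq})}

The weights below are those of Rubin's Bayesian bootstrap~\cite{rubin}, and the integration by parts is the analog for exponential variables of Stein's identity~\cite{stein}.

\begin{proof}[Proof of Theorem \ref{thm:chisq}]
    Omit the subscript $s$, write $X_1,X_2,\ldots$ for the observations, and let $\beta=\kappa D^2$.
    Let $\Phi_n$, $r$ and $u$ be as in the previous section, for the points $X_1,\ldots,X_n$, and define
    \[
        G_n(w)=\sum_{i=1}^nw_if^2(X_i)-\Phi_n(w)=\max_{h\in\cH}\sum_{i=1}^nw_i\{f^2(X_i)-h^2(X_i)\}.
    \]
    This function is convex, Lipschitz, and positively homogeneous of degree one on $[0,\infty)^n$.
    It satisfies $0\le G_n(w)\le D^2\sum_iw_i$ and $G_n(1,\ldots,1)=n\Delta$.
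    It is jointly measurable in the weights and the data, because $\Phi_n$ is an infimum over a countable dense subset of $\Omega$.

    Let $\xi_1,\xi_2,\ldots$ be independent exponential variables with mean one, independent of the data, and set
    \[
        B_{n,m}=E[G_n(\xi_1,\ldots,\xi_n)^m],\qquad C_m=(2\beta)^m\prod_{j=0}^{m-1}(k+2j),
    \]
    with $B_{n,0}=C_0=1$.
    Jensen's inequality, applied conditionally on the data, gives $E[(n\Delta)^m]\le B_{n,m}$.
    It therefore suffices to show that $B_{n,m}\le C_m$ for all $n$ and $m$.

    \emph{Step 1: derivatives.}
    Fix $m\ge1$ and let $\Psi=G_n^m$, which is convex.
    By Lemma~\ref{lem:leverage}, $\Psi$ has a locally Lipschitz gradient on $U$, and $\partial_iG_n=f^2(X_i)-r_i^2$.
    Homogeneity gives
    \begin{equation}
        \sum_iw_i\,\partial_i\Psi=m\Psi. \label{eq:euler}
    \end{equation}
    By Lemma~\ref{lem:variance} with $Q=\sum_iw_i\delta_{X_i}$,
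    \[
        \sum_iw_i(\partial_iG_n)^2\le4D^2\sum_iw_i\{f(X_i)-r_i\}^2\le4\beta G_n.
    \]
    Together with \eqref{eq:leverage}, this shows that almost everywhere on $U$,
    \begin{align}
        \sum_iw_i\,\partial_i^2\Psi
        &=mG_n^{m-1}\sum_iw_i\,\partial_i^2G_n+m(m-1)G_n^{m-2}\sum_iw_i(\partial_iG_n)^2 \notag\\
        &\le2\beta m(k+2m-2)\,G_n^{m-1}, \label{eq:second}
    \end{align}
    where the second term in the first line is absent if $m=1$.

    \emph{Step 2: a recursion in $n$.}
    Let $n\ge2$.
    Fix the data and positive values of all weights but the $i$th, and let $\phi(t)$ be the value of $\Psi$ when $w_i=t$.
    Then $\phi$ is convex and continuous on $[0,\infty)$.
    Its derivative is locally Lipschitz on $(0,\infty)$ and is bounded in absolute value by a multiple of $(1+t)^{m-1}$.
    Integration by parts gives
    \[
        \int_0^\infty\phi(t)e^{-t}\,dt-\phi(0)=\int_0^\infty\phi'(t)e^{-t}\,dt,
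        \qquad
        \int_0^\infty t\phi''(t)e^{-t}\,dt=\int_0^\infty(t-1)\phi'(t)e^{-t}\,dt,
    \]
    since $te^{-t}\phi'(t)$ vanishes at both ends.
    Combining these identities,
    \[
        E[\phi(\xi_i)]-\phi(0)=E[\xi_i\phi'(\xi_i)]-E[\xi_i\phi''(\xi_i)].
    \]
    Setting $w_i=0$ deletes the $i$th observation, so averaging $\phi(0)$ over the data and the other weights gives $B_{n-1,m}$.
    We average the last display in this way, sum over $i$, and apply \eqref{eq:euler} and \eqref{eq:second}.
    All terms are integrable, being bounded by polynomials in the weights.
    The result is
    \begin{equation}
        n(B_{n,m}-B_{n-1,m})\ge mB_{n,m}-2\beta m(k+2m-2)B_{n,m-1}. \label{eq:recursion}
    \end{equation}

    \emph{Step 3: behavior as $n\to\infty$.}
    Since $\cH=\cH_D$ is compact, F.3 applies to the pairs $(\xi_i,X_i)$ and gives, almost surely,
    \[
        n^{-1}G_n(\xi_1,\ldots,\xi_n)\to\max_{h\in\cH}E[f^2(X_1)-h^2(X_1)]=0.
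    \]
    The left side lies between $0$ and $D^2n^{-1}\sum_i\xi_i$, so it is bounded in $L^{2m}$.
    By uniform integrability, $B_{n,m}=o(n^m)$.

    \emph{Step 4: induction on $m$.}
    Suppose that $B_{n,m-1}\le C_{m-1}$ for all $n$, and put $b_n=B_{n,m}-C_m$.
    Since $C_m=2\beta(k+2m-2)C_{m-1}$, inequality \eqref{eq:recursion} gives $n(b_n-b_{n-1})\ge mb_n$.
    For $n>m$ this is equivalent to
    \[
        b_n\Big/\binom nm\;\ge\;b_{n-1}\Big/\binom{n-1}m.
    \]
    The sequence $b_n/\binom nm$, $n\ge m$, is thus nondecreasing, and it tends to zero by Step 3.
    Hence $b_n\le0$ for all $n\ge m$.

    For $n<m$ we use the moments of the gamma distribution, together with $\beta\ge D^2$ and $k\ge1$:
    \[
        B_{n,m}\le D^{2m}E[(\xi_1+\cdots+\xi_m)^m]=D^{2m}\frac{(2m-1)!}{(m-1)!}=\frac12(2D^2)^m\prod_{j=0}^{m-1}(1+2j)\le C_m.
    \]
    This completes the induction.
\end{proof}

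\section{Proof of the Rate of Convergence (Theorem \ref{thm:rate})}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
    Let $\hat h_s=d(\cdot,\hat\mu_s)$ and $R_s=\|\hat h_s-f_s\|_{P_{sn}}$.
    Since $\hat h_s$ and $f_s$ take values in $[0,D_s]$,
    \begin{equation}
        |\widehat\sigma_{ss'}-\sigma_{ss'}|\le D_{s'}R_s+D_sR_{s'}+|Y|,
        \qquad Y=\frac1n\sum_{i=1}^nf_s(X_{si})f_{s'}(X_{s'i})-\sigma_{ss'}. \label{eq:split}
    \end{equation}
    Comparing both $\hat h_s$ and $f_s$ with an element of $\cM(P_{sn})$ by Lemma~\ref{lem:variance}, we get
    \[
        R_s\le\sqrt{\kappa_s\eta_s}+\sqrt{\kappa_s\Delta_s}\le\kappa_sD_s\sqrt{k_s/n}+\sqrt{\kappa_s\Delta_s}.
    \]
    Theorem~\ref{thm:chisq} with $m=1$ gives $(E[R_s^2])^{1/2}\le(1+\sqrt2)\kappa_sD_s\sqrt{k_s/n}$.
    Also $(E[Y^2])^{1/2}\le D_sD_{s'}/(2\sqrt n)$.
    The first claim follows from \eqref{eq:split} and Minkowski's inequality, because $\kappa_s\sqrt{k_s}\ge1$ and $1+\sqrt2+1/4<3$.

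    Summing the exponential series in \eqref{eq:chisq} shows that $n\Delta_s/(2\kappa_sD_s^2)$ satisfies the hypothesis of F.4 with $k=k_s$.
    So, with probability at least $1-e^{-t}$,
    \[
        R_s\le\frac{\kappa_sD_s}{\sqrt n}\big\{(1+\sqrt2)\sqrt{k_s}+2\sqrt t\big\},
    \]
    and similarly for $R_{s'}$.
    By F.5, $|Y|\le D_sD_{s'}\sqrt{t/(2n)}$ with probability at least $1-2e^{-t}$.
    Inserting these three bounds into \eqref{eq:split} proves the second claim.
\end{proof}

\section{Proof of Optimality (Theorem \ref{thm:lower})}

We use Le Cam's method with two mixtures.
Suppose $\sigma_{12}$ is constant on each of two finite families of laws, the two values differ by at least $2a$, and the uniform mixtures of the $n$-fold product laws are within $1/2$ in total variation.
Choosing the value nearer to $T$ is a test between the mixtures, and its two error probabilities add up to at least $1/2$.
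Hence $|T-\sigma_{12}|\ge a$ with probability at least $1/4$ under one of the laws.
In high dimension we choose both families at random, which makes their mixtures close, as in Wyner's soft covering argument~\cite{wyner}.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
    \emph{Step 1: the laws.}
    The integer $\ell\le k$ and the number $\delta\in(0,1/4]$ will be chosen later.
    For $j\le\ell$, let $x_j^\pm\in[-1,1]^\ell$ have $j$th coordinate $\pm1$ and all other coordinates $-1/2$.
    The space $\Omega_1$ will be a convex polytope in $[-1,1]^\ell$ containing these points, with metric $d(z,z')=\|z-z'\|_\infty^{1/q}$.
    Any such space is compact, has diameter at most $2$ and dimension at most $k$, and satisfies \eqref{eq:convex} along line segments.
    By compactness, a unique mean in it is well separated.

    Define $\epsilon$ by $\artanh\epsilon=\kappa^{-1}\artanh\delta$, so that $\epsilon\le\delta$ and $\epsilon\le2\delta/\kappa$.
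    For $I\subseteq\{1,\ldots,\ell\}$, put $\epsilon_j=\epsilon$ if $j\in I$ and $\epsilon_j=0$ otherwise.
    Let $P_I$ assign, for each $j$,
    \[
        \frac{1+\epsilon_j}{2\ell}\ \text{ to }(x_j^+,0),\qquad
        \frac{1-2\epsilon_j}{4\ell}\ \text{ to }(x_j^-,0),\qquad
        \frac1{8\ell}\ \text{ to each of }(x_j^-,1)\text{ and }(x_j^-,-1).
    \]
    The $\chi^2$ divergence of $P_I$ from $P_\emptyset$ is $3\epsilon^2|I|/(2\ell)$.
    The likelihood ratio $L_I=dP_I^n/dP_\emptyset^n$ therefore satisfies
    \begin{equation}
        \int L_I^2\,dP_\emptyset^n\le(1+3\epsilon^2/2)^n\le\exp(6n\delta^2/\kappa^2). \label{eq:lr}
    \end{equation}

    \emph{Step 2: means and covariances.}
    Let $p=2/q=1+1/\kappa$, and define $\varphi_e(y)=(1+e)(1-y)^p+(1-e)(1+y)^p$ for $y\in[-1,1]$.
    The functions $\varphi_0$ and $\varphi_\epsilon$ are strictly convex.
    Their minimizers are $0$ and $\delta$ respectively, by the choice of $\epsilon$.
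    Since $\|z-x_j^\pm\|_\infty\ge1\mp z_j$, under $P_I$ we have
    \begin{equation}
        E[d^2(X_1,z)]\ge\frac1{2\ell}\sum_{j=1}^\ell\varphi_{\epsilon_j}(z_j). \label{eq:separable}
    \end{equation}
    Equality holds for $z\in[0,1/4]^\ell$, because then $1\mp z_j\ge3/4\ge|z_l+1/2|$ for all $j$ and $l$.

    The mean of $X_2$ is $0$.
    Let $\mathbf 1_I$ be the indicator vector of $I$.
    If the mean of $X_1$ is $y\mathbf 1_I$ with $y\in[0,1/4]$, then
    \begin{equation}
        \sigma_{12}(P_I)=\frac14+\frac{|I|}{4\ell}\big\{(1+y)^{1/q}-1\big\}. \label{eq:readout}
    \end{equation}
    Note that the derivative of $(1+y)^{1/q}$ on $[0,1/4]$ is at least $2/5$.

    \emph{Step 3: the case $k<300$.}
    Take $\ell=1$, $\Omega_1=[-1,1]$ and $\delta=\frac14\min(1,\kappa/\sqrt n)$.
    By \eqref{eq:separable}, the unique means of $X_1$ under $P_\emptyset$ and $P_{\{1\}}$ are $0$ and $\delta$.
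    By \eqref{eq:readout}, the covariances differ by at least $\delta/10$.
    By \eqref{eq:lr}, $\int(L_{\{1\}}-1)^2\,dP_\emptyset^n\le e^{3/8}-1<1$, so the product laws are within $1/2$ in total variation.
    Since $\delta\ge(4\sqrt{300})^{-1}\min(1,\kappa\sqrt{k/n})$, the theorem follows in this case.

    \emph{Step 4: the two families for $k\ge300$.}
    Take $\ell=2\lfloor k/2\rfloor\ge300$, $N=\lceil e^{\ell/40}\rceil$ and $\delta=\frac1{20}\min(1,\kappa\sqrt{\ell/n})$.
    We claim that there are sets $I_1,\ldots,I_{2N}$, each of size $\ell/2$, such that
    \begin{equation}
        |I_a\cap I_b|\le\frac{3\ell}8\quad\text{for }a\ne b,
        \qquad
        \int\Big(\frac1N\sum_{a\le N}L_{I_a}-\frac1N\sum_{a>N}L_{I_a}\Big)^2dP_\emptyset^n\le1. \label{eq:code}
    \end{equation}
    Draw the sets independently and uniformly at random.
    Each $|I_a\cap I_b|$ is hypergeometric with $\ell/2$ draws and mean $\ell/4$, so by F.5 it exceeds $3\ell/8$ with probability at most $e^{-\ell/16}$.
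    The first property thus fails with probability at most $2N^2e^{-\ell/16}\le8e^{-\ell/80}<1/4$.
    The functions $L_{I_a}$ are independent and identically distributed, so by \eqref{eq:lr} the integral in \eqref{eq:code} has expectation at most $(2/N)e^{3\ell/200}\le2e^{-\ell/100}<1/4$.
    By Markov's inequality the second property fails with probability less than $1/4$, which proves the claim.

    Fix such sets.
    By the second property and the Cauchy--Schwarz inequality, the uniform mixtures of $\{P_{I_a}^n:a\le N\}$ and $\{P_{I_a}^n:a>N\}$ are within $1/2$ in total variation.

    \emph{Step 5: the space for $k\ge300$.}
    Let
    \[
        \Omega_1=\Big\{z\in[-1,1]^\ell:\ \sum_{j\in I_b}z_j\le\frac{3\delta\ell}8\ \text{ for all }b\le N\Big\}.
    \]
    It contains every $x_j^\pm$, for which each of these sums is at most $1-(\ell/2-1)/2<0$.

    If $a>N$, the first property in \eqref{eq:code} shows that $\delta\mathbf 1_{I_a}\in\Omega_1$.
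    This point uniquely minimizes the right side of \eqref{eq:separable} for $I=I_a$, and it gives equality there.
    It is therefore the unique mean of $X_1$ under $P_{I_a}$.

    If $a\le N$, then for every $z\in\Omega_1$ the average of the $z_j$ over $j\in I_a$ is at most $3\delta/4$.
    The function $\varphi_\epsilon$ is strictly convex, and it is strictly decreasing on $[-1,\delta]$.
    By Jensen's inequality, the right side of \eqref{eq:separable} is uniquely minimized under this constraint at $\frac34\delta\mathbf 1_{I_a}$.
    This point belongs to $\Omega_1$, since its coordinates are nonnegative and sum to $3\delta\ell/8$, and it gives equality in \eqref{eq:separable}.
    It is therefore the unique mean of $X_1$ under $P_{I_a}$.

    By \eqref{eq:readout}, $\sigma_{12}$ is constant on each family, and the two values differ by
    \[
        \frac18\big\{(1+\delta)^{1/q}-(1+3\delta/4)^{1/q}\big\}\ge\frac{\delta}{80}.
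    \]
    Since $\ell\ge k/2$, we have $\delta\ge(20\sqrt2)^{-1}\min(1,\kappa\sqrt{k/n})$, and the theorem follows.
\end{proof}

\end{document}
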